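# Near-Optimal Deterministic Algorithms for Online Steiner Tree and Facility Leasing

Claude

*Autonomous unpublished manuscript*

## Abstract

In online leasing problems, infrastructure is rented under one of $K$ lease types while demands arrive in a metric space. A deterministic algorithm must lose a logarithmic factor for not knowing where the demands will be, and a factor $K$ for not knowing how long they will last. The best known deterministic algorithms for Steiner tree leasing and facility leasing pay the product of these factors. We show that, up to $\log\log$ factors, it suffices to pay their sum. For Steiner tree leasing on $n$ vertices we obtain the competitive ratio $O(K+\log n\,(\log\log n)^4)$, against a lower bound of $\Omega(K+\log n)$. This is optimal whenever $K\ge \log n\,(\log\log n)^4$. For facility leasing with $n$ clients, where a lease costs a facility's price times a factor depending on the type, we obtain $O(K+\log n\,(\log\log n)^2)$.

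## 1 Introduction

Facility location and Steiner tree are two basic problems of online infrastructure planning. In both, demands appear one at a time in a metric space, and uncertainty about their positions costs a roughly logarithmic factor (Imase and Waxman, 1991; Meyerson, 2001; Fotakis, 2008). A recent paper (Anonymous, n.d.) locates this difficulty for facility location with uniform costs. It rounds any online fractional solution deterministically at constant loss, so the whole logarithm is already present in the fractional problem.

The picture changes when infrastructure is rented. In the leasing model of Meyerson (2005) there are $K$ lease types, with different durations and prices. On a single edge this is the parking permit problem, whose competitive ratio is $\Theta(\log K)$ fractionally and $\Theta(K)$ deterministically. Deterministic online rounding must therefore lose $\Omega(K/\log K)$.

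Leasing in a metric space thus has two sources of hardness: finding a good fractional solution, and committing to integral leases. Solving and then rounding multiplies the two losses. The best known deterministic algorithms also pay a product. Bienkowski et al. (2017) obtain $O(K\log s)$ for Steiner tree leasing with $s\le n$ distinct terminals. Nagarajan and Williamson (2013) obtain $O(K\log n)$ for facility leasing with $n$ clients. The known lower bounds give only the sum of the two losses. We show that the sum is essentially the right answer.

**Our Contributions.** Our main result is a deterministic polynomial-time algorithm for Steiner tree leasing with competitive ratio
$$O\big(K+\log n\,(\log\log n)^4\big).$$
The bound holds for arbitrary edge lengths and lease prices, and it holds against the fractional optimum. For $K\ge\log n\,(\log\log n)^4$ the ratio is $O(K)$, so leasing in a general network is asymptotically no harder than leasing one edge. For smaller $K$ we fall short of the lower bound by at most $O((\log\log n)^4)$. At $K=\log n$, for example, the ratio drops from $O(\log^2 n)$ to $(\log n)^{1+o(1)}$.

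Our second result is a deterministic $O(K+\log n\,(\log\log n)^2)$-competitive algorithm for facility leasing in which a type-$k$ lease of facility $i$ costs $w_kf_i$. This is the leasing version of facility location with non-uniform opening costs.

Both algorithms let each request contribute toward leases of every type. Dividing the contribution equally among the types loses a factor $K$ at every distance scale. We instead give a type a larger share when its leases are much closer to the request than the much longer leases are. The shares have bounded sum because they telescope, and the factor $K$ is lost at only a constant number of scales.

For Steiner tree there is a further difficulty. The optimum may hold scattered edges on long leases and join them by short leases, which our algorithm never does. We handle this in the analysis by copying fractional mass from long leases to short ones, while at most doubling its cost.

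**Other Related Work.** Meyerson (2005) gave a randomized $O(\log K\log n)$-competitive algorithm, based on tree embeddings, that also covers Steiner forest leasing. Anthony and Gupta (2007) studied offline leasing through its connection to multistage stochastic optimization. Kling et al. (2012) bounded the ratio of facility leasing in terms of the longest lease duration. The bound of Bienkowski et al. (2017) can be smaller than ours when $K$ or $s$ is very small, and that of Nagarajan and Williamson (2013) allows prices that are not of product form.

Buying once nearby demands have paid enough is a standard idea, used for instance by Fotakis (2007) and in both deterministic algorithms above. Buying all negligibly cheap edges to remove a dependence on the aspect ratio is also standard (Alon et al., 2006). Gupta et al. (2007) showed that a two-stage stochastic Steiner solution can be made connected in its first stage at a loss of two. Our copying argument addresses the same obstacle for $K$ levels.

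**Organization.** Section 2 sets up the problem. Section 3 gives the Steiner tree algorithm and bounds how much its requests can concentrate at a point. Section 4 compares it with the fractional optimum. Section 5 treats facility leasing. Two routine reductions are in the appendices.

## 2 Preliminaries

**Online Steiner Tree Leasing.** We are given a connected simple graph with $n\ge2$ vertices, $m$ edges, positive edge lengths $c_e$ and a root $o$. The shortest-path distance is $d$. There are $K$ lease types. A type-$k$ lease of edge $e$ lasts for $\ell_k$ time steps and costs $w_kc_e$.

Requests arrive online. A request for vertex $v$ at time $t$ requires that $v$ be connected to $o$ by leases active at time $t$. Simultaneous requests are processed one by one. Logarithms are in base two, and $\log\log n$ is read as at least one.

**The interval model.** We use a standard normalization, essentially due to Meyerson (2005). Its proof is in Appendix A.

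**Lemma 1.** *At a constant loss in the competitive ratio, we may assume the following. For each $k$, time is partitioned into level-$k$ windows, and each level-$k$ window with $k<K$ lies in a level-$(k+1)$ window. A type-$k$ lease expires at the end of the level-$k$ window in which it is bought. Finally, $w_{k+1}\ge128\,w_k$.*

For a window $I$ of level $k$ we write $w_I=w_k$ and call this its *weight*.

**Fractional solution.** Let $\mathsf{lp}$ be the minimum of $\sum_{I,e}w_Ic_ex_{e,I}$ over $x\ge0$, subject to
$$\sum_{e\in\delta(S)}\ \sum_{I\ni t}x_{e,I}\ge1$$
for every request $(v,t)$ and every vertex set $S$ with $v\in S$ and $o\notin S$. This is a lower bound on the optimal cost.

**Additional notation.** We regard each edge $e$ as a segment of length $c_e$ and extend $d$ to all points of these segments. The closed ball of radius $r$ around $v$ is $B(v,r)$. An optimal fractional solution defines, for each window $I$, a measure $\mu^0_I$ with density $x_{e,I}$ on edge $e$. Writing $|\cdot|$ for total mass, we have $\sum_I w_I|\mu^0_I|=\mathsf{lp}$.

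**Lemma 2.** *For every request $(v,t)$ and every $r\le d(v,o)$, we have $\sum_{I\ni t}\mu^0_I(B(v,r))\ge r$.*

*Proof.* The capacities $\sum_{I\ni t}x_{e,I}$ support a unit flow from $v$ to $o$. Decompose it into simple paths. Each path has length at least $r$ inside the ball. $\square$

## 3 The Deterministic Algorithm for Steiner Tree Leasing

This section and the next prove the following theorem. We do not optimize constants.

**Theorem 3.** *There is a deterministic polynomial-time online algorithm for Steiner tree leasing whose cost is $O\big(K+\log n\,(\log\log n)^4\big)\cdot\mathsf{lp}$.*

**The Algorithm.** Let $J=\lceil\log(nm)\rceil+1$, and let $g$ be the smallest integer with
$$128^g\ge2000\,K(J+4).\tag{1}$$

The algorithm designates some vertices as *centers*. A level-$k$ center lasts until the current level-$k$ window ends. Let $T_k$ consist of the root and the current centers of level at least $k$. In particular, $T_k=\{o\}$ for $k>K$. The set $T_k$ can only grow during a window of level at most $k$.

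---

**Algorithm 1: Serving a request at $v$**

1. If active leases already connect $v$ to $o$, stop.
2. Record $D_k=d(v,T_k)$ for all $k\ge1$, and set $\alpha=w_1D_1$.
3. For $k=1,\dots,K$, place at $v$ a level-$k$ *bid* of amount $\beta_k\alpha$ and *class* $j_k=\lfloor\log D_k\rfloor$, where
$$\beta_k=\frac1K+\frac{1}{gJ}\log\frac{D_{k+g}}{D_k}.$$
4. Level 1 is always *triggered*. Level $k\ge2$ is triggered if the level-$k$ bids of class $j_k$, placed in $B(v,2^{j_k}/4)$ during the current level-$k$ window, total at least $w_k2^{j_k}$.
5. Let $k$ be the highest triggered level. Buy type-$k$ leases on a shortest path from $v$ to $T_k$, and on every edge of length at most $D_k/m$. Make $v$ a level-$k$ center.

---

**Analysis.** From now on, "request" means a request that passes Step 1. We write $v_q$, $\alpha_q$, $D_k(q)$ and $\beta_k(q)$ for the values recorded for request $q$, and $I_k(q)$ for its level-$k$ window. We call $\alpha_q$ its *value* and put $A=\sum_q\alpha_q$.

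**Lemma 4.** *The algorithm serves every request. Moreover, every request satisfies*
$$0<D_1\le D_2\le\dots\le d(v,o)\le2^JD_1\qquad\text{and}\qquad\sum_{k=1}^K\beta_k\le2.$$

*Proof.* A new center is joined to the root or to an earlier center that lasts at least as long. By induction, every current center is connected to the root. This proves feasibility and $D_1>0$.

Take a point of $T_1$ nearest to $v$, and follow these connections to the root. This uses at most $n-1$ of the paths bought in Step 5, all still active. Each is shorter than $mD_1$. Otherwise every edge of length at most $D_1$ would be leased, and the request would have stopped in Step 1. Hence $d(v,o)\le nmD_1$.

In $\sum_k\log(D_{k+g}/D_k)$, each term $\log(D_{i+1}/D_i)$ is counted at most $g$ times. The sum is therefore at most $gJ$. $\square$

Let $P$ be the total cost of the shortest paths bought in Step 5. The short edges bought with a path cost no more than the path, so the algorithm pays at most $2P$.

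**Lemma 5.** $P\le5A$.

*Proof.* The level-1 paths cost at most $A$. A path of level $k\ge2$ and class $j$ costs less than $2w_k2^j$, which is at most twice the bids that triggered it. Two centers of the same level, window and class $j$ are at distance at least $2^j$, so they use disjoint sets of bids. All bids together amount to at most $2A$. $\square$

It remains to bound $A$. We begin with a single class.

**Lemma 6.** *Let $Q$ be a set of requests in one level-$k$ window, all of class $j$ at level $k$ and pairwise within distance $2^j/4$. If $0<b\le1$ and $\beta_k(q)\ge b$ for all $q\in Q$, then*
$$\sum_{q\in Q}\alpha_q\le3w_k2^j/b.$$

*Proof.* If a request of $Q$ triggers level $k$, its vertex joins $T_k$, and no later request can belong to $Q$. So only the last request of $Q$ can trigger level $k$. Applying Step 4 to the second-last request, if there is one, shows that the bids of all but the last total less than $w_k2^j$. The last has value $w_1D_1\le w_kD_k<2w_k2^j$. $\square$

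A request $q$ is *overtaken at level $k$* if $d(v_q,T_{k+g})\le D_k(q)/64$ at the end of $I_k(q)$. It is *regular* if it is overtaken at no level. Overtaking requires much more expensive leases, so overtaken requests can be ignored.

**Lemma 7.** *The regular requests have total value at least $A/2$.*

*Proof.* Fix a level-$k$ window $I$. Let $L_I$ be the total length of the paths bought at levels at least $k+g$ during $I$.

Consider the requests in $I$ that have class $j$ at level $k$ and are overtaken at that level. Choose a maximal subset with pairwise distances greater than $2^j/8$. Assign every remaining request to a chosen one within distance $2^j/8$. By Lemma 6, each resulting group has value at most $3Kw_k2^j$.

The balls of radius $2^j/16$ around the chosen requests are disjoint. When a chosen request $q$ arrives, $T_{k+g}$ is at distance at least $2^j$ from $v_q$. By the end of $I$ it has a center within distance $2^j/32$. Paths counted in $L_I$ join this center to the earlier set, so they have length at least $2^j/32$ in the ball around $v_q$. Each group's value is thus at most $96Kw_k$ times the length of these paths in its ball.

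By Lemma 4, a point $p$ in such a ball satisfies $2^{j-1}\le d(p,o)\le2^{j+J+2}$. It is therefore used for at most $J+4$ classes. The requests in $I$ overtaken at level $k$ have total value at most $96K(J+4)w_kL_I$.

A path bought at level $a$ is counted in one window of each level $k\le a-g$, and $\sum_{k\le a-g}w_k\le2\cdot128^{-g}w_a$. By (1) and Lemma 5, all overtaken requests together have value at most
$$192K(J+4)\,128^{-g}P\le A/2.\qquad\square$$

A regular request is *slow* at level $k$ if $D_{k+g}(q)\le4D_k(q)$, and *fast* otherwise. Define
$$B_k(q)=B\big(v_q,\,D_k(q)/128\big),\qquad\Lambda=3gJ(6+\ln J).$$
We say that $q$ puts a level-$k$ *load* of $\alpha_q/D_k(q)$ on every point of $B_k(q)$.

**Lemma 8.** *Fix a level-$k$ window $I$ and a point $p$. The regular requests in $I$ that are slow at level $k$ put total level-$k$ load at most $33Kw_k$ on $p$. The fast ones put at most $\Lambda w_k$. Furthermore, the slow requests with $p\in B_k(q)$ have their distances $D_k(q)$ within a factor $1024$ of one another.*

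*Proof.* Let $u=d(p,T_{k+g})$ at the end of $I$. Consider a regular request in $I$ with $p\in B_k(q)$. Since it is not overtaken, $u>D_k/64-D_k/128$. Since $T_{k+g}$ only grows, $D_{k+g}\ge u-D_k/128$. Using $D_k\le D_{k+g}$, we get
$$D_k<128u\qquad\text{and}\qquad D_{k+g}\ge u/2.\tag{2}$$

Requests of class $j$ whose balls contain $p$ are pairwise within $2^j/4$. By Lemma 6, those with $\beta_k\ge b$ put load at most $3w_k/b$ on $p$.

A slow request has $u/8\le D_k<128u$. This gives the last assertion and leaves at most $11$ classes. Taking $b=1/K$ gives the first bound.

For a fast request of class $j$, put $\sigma=\lfloor\log u\rfloor-j$. By (2) and Lemma 4, we have $\sigma\ge-7$ and
$$\max\{2,\sigma-2\}\le\log(D_{k+g}/D_k)\le J.$$
Taking $b=\max\{2,\sigma-2\}/(gJ)$ bounds the fast load by
$$3gJw_k\sum_{\sigma=-7}^{J+2}\frac1{\max\{2,\sigma-2\}}\le\Lambda w_k.\qquad\square$$

## 4 Charging to the Fractional Solution

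Lemma 8 lets the fractional solution pay for any regular request for which
$$\sum_k\frac{\mu^0_{I_k(q)}(B_k(q))}{D_k(q)}$$
is bounded below. This sum can be tiny. The mass near $v_q$ may belong to high levels, where $D_k(q)$ is large, while the mass farther out belongs to low levels, where $D_k(q)$ is small. We repair this by copying mass to lower levels. The procedure is used only in the analysis.

### 4.1 The Copying Procedure

We maintain measures $\mu_I$, initially $\mu_I^0$, and write $\|\mu\|=\sum_Iw_I|\mu_I|$. When a request $q$ is understood, $\mu_k$ means $\mu_{I_k(q)}$. Set
$$\varepsilon=\frac1{1024},\qquad\eta=\frac\varepsilon{48},\qquad C_k(q)=B\big(v_q,\varepsilon D_k(q)\big),\qquad\varphi_k(q)=\frac{\mu_k(B_k(q))}{D_k(q)}.$$

The procedure has stages $a=K,K-1,\dots,1$. Stage $a$ only adds mass to levels below $a$. Hence the level-$a$ measures and the numbers $\varphi_a(q)$ are final when it starts.

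In stage $a$, a level $k<a$ is *near* for $q$ if $q$ is fast at level $a$ and $k>a-g$. Every other level below $a$ is *far*. We call $q$ *crowded* at a near level $k$ if
$$\sum_{q'}\frac{\alpha_{q'}}{D_a(q')}\ge8g\Lambda w_k.\tag{3}$$
Here $q'$ ranges over the regular requests in $I_k(q)$, up to and including $q$, that are fast at level $a$ and satisfy $d(v_q,v_{q'})\le D_a(q')/256$.

Initially all regular requests are *open*. In stage $a$, each open request follows the first applicable rule, using the measures at the start of the stage.

- **Rule A.** If $\sum_{k\ge a}\varphi_k(q)\ge\eta$, close $q$.
- **Rule B.** If $q$ is crowded at some near level, it picks one such level $k$ and *orders* the fraction $1$ for $I_k(q)$.
- **Rule C.** If $\sum_{k\text{ near}}\mu_k(C_a(q))\ge\varepsilon D_a(q)/4$, close $q$.
- **Rule D.** For each far level $k$, the request orders for $I_k(q)$ the fraction
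$$\min\left\{1,\ \frac{4\,\mu_k(C_a(q))}{\varepsilon D_a(q)}\right\}.$$

An order placed by $q$ *covers* the points of $C_a(q)$. For a window $I$ below level $a$, let $\theta_I(p)$ be the largest fraction among this stage's orders for $I$ that cover $p$, or zero if there are none. At the end of the stage, add the measure $\theta_I\cdot\mu_H$ to $\mu_I$, where $H$ is the level-$a$ window containing $I$.

### 4.2 Analysis of the Procedure

**Lemma 9.** *Every regular request is eventually closed.*

*Proof.* We claim that if $q$ is open at the start of stage $a$, then
$$\sum_{k\le a}\mu_k\ \ge\ \sum_{k\le K}\mu_k^0\qquad\text{as measures on }C_a(q).$$
This holds for $a=K$. Assume it for $a$, and suppose Rule A does not apply. By Lemma 2, the levels at most $a$ have mass at least $\varepsilon D_a(q)$ in $C_a(q)$. Level $a$ contributes less than $\eta D_a(q)$. So the lower levels have mass at least $\varepsilon D_a(q)/2$ there. In particular, Rule A must apply if $a=1$.

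If $q$ reaches Rule D, the far levels have mass at least $\varepsilon D_a(q)/4$ in $C_a(q)$, so the fractions it orders sum to at least one. The same holds under Rule B. Thus, if $q$ stays open, its lower windows together receive at least a full copy of $\mu_a$ on $C_a(q)$. Since $C_{a-1}(q)\subseteq C_a(q)$, the claim follows for $a-1$. $\square$

From here on, $\mu$ denotes the final measures.

**Lemma 10.** $\|\mu\|\le2\,\mathsf{lp}$.

*Proof.* Call a Rule D order by $q$ for window $I$ in stage $a$ *stable* if $d(v_q,T_a)$ at the start of $I$ is at most twice its value at the end of $I$. Otherwise call it *unstable*. We bound separately the mass added by three kinds of orders. This suffices because a maximum over all orders is at most the sum of the three maxima.

*Rule B orders.* Fix a level-$a$ window $H$ and a point $p$. Suppose an order by $q$ for a level-$k$ window $I\subseteq H$ covers $p$. Every request $q'$ in (3) has
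$$D_a(q)\le D_a(q')+d(v_q,v_{q'})\le2D_a(q').$$
Hence $d(p,v_{q'})\le(2\varepsilon+1/256)D_a(q')$, and $p\in B_a(q')$. So the fast requests in $I$ put level-$a$ load at least $8g\Lambda w_k$ on $p$.

By Lemma 8, such level-$k$ windows have total weight at most $w_a/(8g)$. There are fewer than $g$ near levels. Integrating against $\mu_H$ and summing over $H$, these orders add at most $\|\mu\|/8$.

*Unstable orders.* Fix $H$ and $p$ as before, and fix a level $k<a$. Suppose an unstable order by $q$ for a level-$k$ window covers $p$. Since $D_a(q)$ is at most the value of $d(v_q,T_a)$ at the start of that window, $d(p,T_a)$ falls during the window by a factor of at least
$$\frac{1-\varepsilon}{1/2+\varepsilon}>1.99.$$
When $q$ arrives, $d(p,T_a)$ lies between $(1-\varepsilon)D_a(q)$ and $(1+\varepsilon)D_a(q)$. It never increases during $H$.

Suppose $N$ level-$k$ windows in $H$ receive such orders from requests that are slow at level $a$. Between an order in the first and an order in the last, $N-2$ of these windows pass completely. The last assertion of Lemma 8 gives
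$$1.99^{N-2}\le1024\cdot\frac{1+\varepsilon}{1-\varepsilon},$$
so $N\le12$.

For fast requests, Lemma 4 shows that $d(p,T_a)$ lies in $[2^{-J-1}d(p,o),\,d(p,o)]$ at their arrival. The same argument gives $N\le2J+4$. Fast requests place Rule D orders only for $k\le a-g$. By (1), the windows with an unstable order covering $p$ have total weight at most
$$\frac{12}{127}\,w_a+(2J+4)\cdot2\cdot128^{-g}w_a\le\frac{w_a}8.$$
All fractions are at most one, so these orders also add at most $\|\mu\|/8$.

*Stable orders.* Now fix the receiving window $I$, and let $H_a$ be the level-$a$ window containing it. For points $p$ and $z$, let $h_a(p,z)$ be the maximum of $1/D_a(q)$ over the stable stage-$a$ orders for $I$ that cover both points, or zero if there are none. By Rule D, the largest stable fraction covering $z$ in stage $a$ is at most $\frac4\varepsilon\int h_a(p,z)\,d\mu_I(p)$. So the mass added to $\mu_I$ by stable orders is at most
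$$\frac4\varepsilon\int\left(\sum_a\int h_a(p,z)\,d\mu_{H_a}(z)\right)d\mu_I(p).\tag{4}$$

Fix a point $p$ covered by some stable order for $I$. Among these orders choose one with the smallest stage $a^*$, placed by $q^*$. Take any one of them, placed by $q$ in stage $a\ge a^*$, and write $D=D_a(q)$ and $D^*=D_a(q^*)$.

We have $d(p,v_{q^*})\le\varepsilon D^*$, and hence $d(v_q,v_{q^*})\le\varepsilon(D+D^*)$. By stability, $d(v_q,T_a)\in[D/2,2D]$ throughout $I$, and in particular when $q^*$ arrives. Therefore
$$D/2-\varepsilon(D+D^*)\le D^*\le2D+\varepsilon(D+D^*).$$
So $D$ and $D^*$ are within a factor $3$, and
$$C_a(q)\subseteq B(v_{q^*},7\varepsilon D^*)\subseteq B_a(q^*).$$

It follows that $\int h_a(p,z)\,d\mu_{H_a}(z)\le3\varphi_a(q^*)$ for $a\ge a^*$, and the integral vanishes for $a<a^*$. Rule A did not close $q^*$ in stage $a^*$, so the parenthesis in (4) is at most $3\eta$. Hence (4) is at most $12\eta|\mu_I|/\varepsilon=|\mu_I|/4$.

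Adding the three bounds gives $\|\mu\|\le\mathsf{lp}+\|\mu\|/2$. All measures are finite, so the lemma follows. $\square$

**Lemma 11.** *The regular requests have total value $O(K+g^2\Lambda)\cdot\|\mu\|$.*

*Proof.* By Lemma 9, each is closed by Rule A or Rule C. A request closed by Rule A satisfies $\alpha_q\le\eta^{-1}\sum_k\alpha_q\varphi_k(q)$. Summing over these requests amounts to integrating their loads against the measures $\mu_I$. By Lemma 8, their total value is at most $\eta^{-1}(33K+\Lambda)\|\mu\|$.

A request closed by Rule C in stage $a$ is fast at level $a$ and satisfies
$$\alpha_q\le\frac4\varepsilon\sum_{k\text{ near}}\frac{\alpha_q}{D_a(q)}\,\mu_k(C_a(q)).\tag{5}$$
Fix $a$, a window $I$ of level $k\in(a-g,a)$, and a point $p$. Consider the requests in $I$ that are closed by Rule C in this stage and whose sets $C_a$ contain $p$. Let $q$ be the last of them, and let $q'$ be any of them. Then
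$$d(v_q,v_{q'})\le\varepsilon\big(D_a(q)+D_a(q')\big)\le\varepsilon\big(2D_a(q')+d(v_q,v_{q'})\big),$$
so $d(v_q,v_{q'})\le D_a(q')/256$. All these requests therefore appear in the sum (3) for $q$. That sum is less than $8g\Lambda w_k$, because Rule B did not apply to $q$.

Each level $k$ is near in fewer than $g$ stages. Summing (5) shows that the requests closed by Rule C have total value at most $32\varepsilon^{-1}g^2\Lambda\|\mu\|$. $\square$

*Proof of Theorem 3.* The algorithm runs in polynomial time, is feasible by Lemma 4, and costs at most $10A$ by Lemma 5. Lemmas 7, 10 and 11 give $A=O(K+g^2\Lambda)\cdot\mathsf{lp}$. By (1),
$$g^2\Lambda=O\big(J\log J\,\log^3(KJ)\big).$$
If $K\le J^2$, this is $O(J\log^4J)$. Otherwise it is $O(\sqrt K\log^4K)=O(K)$. Finally, $J=O(\log n)$. $\square$

## 5 Application to Facility Leasing

In facility leasing, we are given a finite set of facilities in a metric space. A type-$k$ lease of facility $i$ costs $w_kf_i$. Each arriving client must be connected to a currently leased facility, and pays its distance to that facility. Lemma 1 applies unchanged. Here each client is served by a single lease of the optimum, so the copying procedure is not needed.

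**Theorem 12.** *There is a deterministic online algorithm for facility leasing with prices $w_kf_i$ whose competitive ratio on $n$ clients is $O\big(K+\log n\,(\log\log n)^2\big)$.*

*Proof.* We assume that we know an upper bound $n$ on the number of clients and a positive number $X\ge\mathsf{opt}$. We show that the cost is at most $X$ times the stated ratio. Appendix B removes both assumptions. Put $J=\lceil\log(64n)\rceil$, and define $g$ and $\Lambda$ as before.

*The algorithm.* Let $F_k$ be the set of facilities with an active lease of level at least $k$. When a client arrives at $v$, record
$$D_k=\min\{64X,\ d(v,F_k)\},\qquad\alpha=\min\Big\{d(v,F_1),\ \min_i\big(w_1f_i+d(v,i)\big)\Big\},$$
where the distance to the empty set is infinite. Serve the client at cost $\alpha$, buying a type-1 lease if the second term is smaller. If $\alpha\le X/n$, stop.

Otherwise place bids as in Step 3 of Algorithm 1. Then, for each level $k$, look for a facility $i\in B(v,2^{j_k}/16)$ such that the current window's level-$k$ bids of class $j_k$ in $B(i,2^{j_k}/16)$ total at least $w_kf_i$. If one exists, the client *triggers* level $k$, and we buy a type-$k$ lease of one such facility.

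*Cost of the leases.* A bidding client has $X/n<D_1\le D_k\le64X$. So there are at most $J+1$ classes, and $\sum_k\beta_k\le2$. Two triggered leases of the same level, window and class $j$ are at distance at least $\frac{15}{16}2^j$, so they use disjoint bids. With $A=\sum\alpha$, the triggered leases cost at most $2A$. The algorithm therefore pays at most $3A$.

*Bounding $A$.* Consider a client that the optimum assigns to a lease of facility $i$ in a level-$k$ window $I$. Clients with $\alpha\le X/n$ or $\alpha\le64\,d(v,i)$ have total value at most $65X$. Every other client satisfies
$$d(v,i)\le D_k/64\qquad\text{and}\qquad\alpha\le2w_kf_i.$$
The first inequality holds because either $D_k=d(v,F_k)\ge\alpha$, or $D_k=64X\ge64\,d(v,i)$. The second follows from $\alpha\le w_1f_i+d(v,i)$. We divide these clients into three groups.

The first group consists of those that trigger level $k$. For a fixed optimal lease and class $j$, there is at most one such client. Indeed, after it any later client of that class and lease would be within $2^j/8$ of $F_k$. This group has value at most $2(J+1)\,\mathsf{opt}$.

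For the other groups we use the following fact. In a level-$k$ window, the non-triggering clients of class $j$ within $2^j/16$ of any facility $i'$ have total level-$k$ bids less than $w_kf_{i'}$. To see this, apply the trigger test to the last of them.

The second group consists of the non-triggering clients for which, at the end of $I$, some $i'\in F_{k+g}$ is within $D_k/32$ of $v$. Such a lease of $i'$ was bought during $I$. For each such lease, level $k$ and class, the fact bounds the value of these clients by $Kw_kf_{i'}$. Summing and using (1), this group has value at most
$$K(J+1)\cdot2\cdot128^{-g}\cdot2A\le A/2.$$

For the remaining clients, fix the optimal lease, and let $u=\min\{64X,d(i,F_{k+g})\}$ at the end of $I$. Each of its clients in this group has $u\ge D_k/64$ and $D_{k+g}\ge u-D_k/64$, so (2) holds. By the fact applied to $i$, those of one class with $\beta_k\ge b$ have value at most $w_kf_i/b$. Summing over slow and fast classes exactly as in Lemma 8 gives at most $(33K+\Lambda)w_kf_i$.

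Altogether $A\le A/2+O(K+\Lambda)X$. Since $\Lambda=O(J\log J\log(KJ))=O(K+J\log^2J)$, the theorem follows. $\square$

## Conclusions and Future Work

For deterministic Steiner tree leasing, and for facility leasing with product-form prices, the uncertainty about location and the uncertainty about duration contribute additively to the competitive ratio, up to $\log\log n$ factors. We do not know whether these factors can be removed. Our analysis uses the root, and it does not cover Steiner forest leasing. It also leaves open whether a randomized algorithm for Steiner tree leasing can achieve $O(\log K+\log n)$.

## References

Noga Alon, Baruch Awerbuch, Yossi Azar, Niv Buchbinder, and Joseph Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4):640–660, 2006.

Anonymous. Online rounding and learning augmented algorithms for facility location. Manuscript under review, n.d.

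Barbara M. Anthony and Anupam Gupta. Infrastructure leasing problems. In *Integer Programming and Combinatorial Optimization (IPCO)*, 2007.

Marcin Bienkowski, Artur Kraska, and Paweł Schmidt. A deterministic algorithm for online Steiner tree leasing. In *Algorithms and Data Structures (WADS)*, 2017.

Dimitris Fotakis. A primal-dual algorithm for online non-uniform facility location. *Journal of Discrete Algorithms*, 5(1):141–148, 2007.

Dimitris Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1):1–57, 2008.

Anupam Gupta, R. Ravi, and Amitabh Sinha. LP rounding approximation algorithms for stochastic network design. *Mathematics of Operations Research*, 32(2), 2007.

Makoto Imase and Bernard M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3):369–384, 1991.

Peter Kling, Friedhelm Meyer auf der Heide, and Peter Pietrzyk. An algorithm for online facility leasing. In *Structural Information and Communication Complexity (SIROCCO)*, 2012.

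Adam Meyerson. Online facility location. In *Symposium on Foundations of Computer Science (FOCS)*, 2001.

Adam Meyerson. The parking permit problem. In *Symposium on Foundations of Computer Science (FOCS)*, 2005.

Chandrashekhar Nagarajan and David P. Williamson. Offline and online facility leasing. *Discrete Optimization*, 10(4):361–370, 2013.

## A Proof of Lemma 1

Round each duration up to a power of two, and partition time into aligned windows of that length. These windows are nested. An original lease meets at most two windows of its type, so the integral and fractional optima at most double. Conversely, two consecutive original leases cover the remainder of any window. An algorithm for the interval model can therefore be simulated online at twice its cost.

Next, scan the types from longest to shortest. Keep the first, and keep each later type only if its price is at most $1/128$ of the price of the last type kept. A lease of a discarded type can be replaced by a lease of the last type kept before it, at no more than $128$ times the price. The remaining types, at most $K$ of them, have the stated properties. $\square$

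## B Removing the Assumptions in Theorem 12

Write $\rho(n)=K+\log n\,(\log\log n)^2$. Section 5 gives an absolute constant $C$ such that the algorithm pays at most $C\rho(n)X$ whenever $X\ge\mathsf{opt}$.

To remove the knowledge of $X$, serve clients for free until one has $\min_i(w_1f_i+d(v,i))>0$. Initialize $X$ to this value, which is at most $\mathsf{opt}$. Whenever processing a client would take the cost of the current run above $C\rho(n)X$, double $X$ and start a new run with that client. The optimum of a subsequence is at most $\mathsf{opt}$, so $X$ never exceeds $2\,\mathsf{opt}$. The bounds on the runs form a geometric series with sum $O(\rho(n))\cdot\mathsf{opt}$.

To remove the knowledge of $n$, use the guesses $n_h=2^{2^h}$. Begin with the smallest $h\ge1$ such that $2^hh^2\ge K$, so that $\rho(n_h)=O(K)$. Restart with the next guess whenever the number of clients exceeds the current one. From the first guess on, $\rho(n_h)=\Theta(2^hh^2)$ grows geometrically. The total cost is therefore $O(\rho(n))\cdot\mathsf{opt}$. $\square$
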